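\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Optimal Finite Horizon Policy for Wireless Powered Devices over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device charged by wireless power transfer has to divide a finite frame between harvesting energy and sending data. For independent fading and a monomial rate function, Abad and Ercetin showed that the best online policy harvests until the battery reaches a time-dependent threshold, and afterwards spends an explicit fraction of the battery in each slot. Their proof solves two nested dynamic programs. We prove the same result, with the same thresholds and fractions, from one telescoping sum over the whole frame. By H\"older's inequality, a transmission slot contributes at most zero to this sum on average. A harvesting slot has a positive average contribution exactly when the battery is below the threshold. The stated policy is optimal because it collects all the positive contributions and none of the negative ones. The argument needs no Bellman equation, backward induction or differentiation, and it also gives a formula for the optimal throughput.
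\end{abstract}

\section{Introduction}
\subsection{Motivation}
Wireless power transfer (WPT) lets an access point (AP) keep a remote sensor running without a change of battery. In the harvest-then-transmit protocol of \cite{JZ}, a wireless powered device (WPD) is charged during an energy harvesting (EH) period and spends the charge during an information transmission (IT) period. When both periods must fit before a deadline and the channel fades from slot to slot, the WPD faces two coupled decisions: when to stop charging, and how much to spend in each remaining slot.

Abad and Ercetin \cite{AE} settle both questions for a monomial rate function and causal channel state information (CSI). Their main result, Theorems 2 and 3 of \cite{AE}, is that a threshold stopping rule followed by a fractional power allocation maximizes the expected throughput. They reach it by solving a dynamic program (DP) for the IT period and using its value as the reward of a second DP for the stopping time.

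We show that both rules can be verified at once, without either DP. We assign a potential to the battery, and credit each slot with the bits it delivers plus the change in potential. The credits add up to the throughput, apart from a constant. The optimization then separates over the slots, because one policy maximizes the expected credit of every slot simultaneously.

\subsection{Contributions}
The optimal policy is that of \cite{AE}. This paper adds the following.
\begin{itemize}
\item We derive the online power allocation and the stopping rule from a single identity. The proof covers every horizon, every real monomial order $m>1$, every starting state and all history-dependent policies.
\item We obtain the offline allocation from the same inequality that handles an online IT slot.
\item The proof yields the optimal expected throughput as an explicit sum, and shows that stopping below the threshold is strictly suboptimal. It also carries over to a battery of finite capacity.
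\end{itemize}

\subsection{Related Work}
In \cite{AE}, the offline allocation, the online allocation and the stopping rule are proved by three separate backward inductions. The first two solve a first-order condition and substitute the solution back to recover the value function. The third evaluates the continuation value above the next threshold. The conference version \cite{AEconf} refers to \cite{AE} for the detailed proofs, and \cite{AEjournal} develops the sensing application. For a fixed energy budget and no EH period, both allocation rules appear earlier in the work of Lee and Jindal \cite[Theorems 3 and 5]{LJ}, who also treat the causal case by DP. In particular, they already compare the current gain with one number that summarizes the future.

The stopping problem belongs to the monotone case of Chow and Robbins \cite{CR}, in which looking one step ahead is optimal; see \cite[Chapter 5]{Ferguson}. Christensen and Irle \cite[Section 2.1 and Appendix A]{CI} give a short proof of that principle by summing one-step drifts, and their treatment of the burglar's problem \cite[Section 4.2]{CI} uses a function of the same form as our $H$ in \eqref{eq:gamma}. We borrow the idea of keeping exactly the positive drifts. Adding a potential difference to a reward is also a standard device, known in reinforcement learning as reward shaping \cite{NHR}.

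One could shorten the proof in \cite{AE} by combining these sources. That route still has three stages: solve the allocation DP as in \cite{LJ}, reduce the joint problem to a stopping problem by conditioning at the random switching time, and prove and apply the monotone case theorem. Here the sum of drifts runs through the switching time to the deadline, so that one computation replaces all three stages. The one step we retain from \cite{AE} is the observation that the thresholds exist and decrease, which is proved again in Lemma \ref{lem:EH}.

\subsection{Outline}
Sections \ref{sec:model} and \ref{sec:problem} specify the model and the admissible policies. Section \ref{sec:offline} treats the offline problem, Section \ref{sec:online} treats the online problem, and Section \ref{sec:conclusions} concludes. The theorems carry the same numbers as in \cite{AE} and are proved in the appendices.

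\section{System Model}\label{sec:model}
We use the model of \cite{AE}. A frame consists of slots $t=1,\ldots,T$. The channel gains $g(t)$ are independent, and each equals $g_i\ge0$ with probability $q_i>0$, for $i=1,\ldots,N$. We assume that some $g_i$ is positive, since otherwise nothing can be harvested or sent. With AP power $P>0$ and harvesting efficiency $\eta>0$, an EH slot at level $i$ supplies the energy $e_i=\eta Pg_i$.

Let $E(t)\ge0$ be the stored energy at the beginning of slot $t$, and let $T_0\le T$ be the first IT slot. For $t<T_0$, the number of bits sent and the next battery level are
\begin{align}
r(t)=0,\qquad E(t+1)=E(t)+\eta Pg(t).
\end{align}
For $t\ge T_0$, the WPD spends $p(t)=\alpha(t)E(t)$, where $0\le\alpha(t)\le1$, and
\begin{align}
r(t)=\sqrt[m]{\frac{g(t)p(t)}{\lambda}},\qquad E(t+1)=E(t)-p(t).
\end{align}
The energy coefficient $\lambda>0$ and the monomial order $m>1$ are fixed real numbers.

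\section{Problem Formulation}\label{sec:problem}
An online policy decides whether to begin the IT period at slot $t$ using only the gains before slot $t$. In an IT slot, it also sees $g(t)$ before choosing $\alpha(t)$. Upper bounds for these policies extend to randomized ones by conditioning on the random seed.

To cover every state, we start the system at an arbitrary slot $s$ with a given energy $E(s)\ge0$, and consider
\begin{align}
\max_{T_0,\,\{\alpha(t)\}}\ \Ex R(s),\qquad\text{where}\quad R(s)=\sum_{t=s}^{T}r(t).\label{eq:problem}
\end{align}
The full frame is the case $s=1$. We write $\Ex_t$ for the conditional expectation given the gains before slot $t$. These gains determine $E(t)$ and whether $t<T_0$, and they are independent of $g(t)$. All expectations below are finite sums.

\section{Optimal Offline Policy}\label{sec:offline}
The only outside result we use is H\"older's inequality, in the following form. For finitely many $a_k,b_k\ge0$,
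\begin{align}
\sum_k\sqrt[m]{a_kb_k}\le\Big(\sum_k a_k^{\frac1{m-1}}\Big)^{\frac{m-1}{m}}\Big(\sum_k b_k\Big)^{\frac1m},\label{eq:holder}
\end{align}
with equality if $b_k=c\,a_k^{1/(m-1)}$ for all $k$ and some $c\ge0$. With gains as the $a_k$ and energies as the $b_k$, this solves the allocation problem when all the gains are known in advance.

\begin{theorem}\label{thm:offline}
Fix $T_0$ and the gains, and let $G(t)=\big(\sum_{k=t}^Tg(k)^{1/(m-1)}\big)^{m-1}$, with $G(T+1)=0$. The largest possible throughput is $\sqrt[m]{E(T_0)G(T_0)/\lambda}$. It is attained by
\begin{align}
p^*(t)=\frac{g(t)^{\frac1{m-1}}}{g(t)^{\frac1{m-1}}+G(t+1)^{\frac1{m-1}}}\,E(t),\label{eq:offline}
\end{align}
where $0/0$ is read as $0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:offline}.
\end{proof}

\section{Optimal Online Policy}\label{sec:online}
In \eqref{eq:offline}, the slots after $t$ act as a single slot of gain $G(t+1)$. Online, this role is played by $Q(t)^m$, where $Q(T)=0$ and
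\begin{align}
Q(t-1)=\sum_iq_i\Big(g_i^{\frac1{m-1}}+Q(t)^{\frac m{m-1}}\Big)^{\frac{m-1}m},\qquad t=1,\ldots,T.\label{eq:Q}
\end{align}
These are the constants of \cite{AE}. Since some $g_i$ is positive, $Q(t)>0$ for $t<T$. For any policy, define the \emph{potential} of the battery and the \emph{credit} of slot $t$ by
\begin{align}
\Phi(t)=Q(t-1)\sqrt[m]{\frac{E(t)}\lambda},\qquad \delta(t)=r(t)+\Phi(t+1)-\Phi(t).\label{eq:credit}
\end{align}
We examine the expected credit first in an IT slot and then in an EH slot.

\subsection{Dynamic Energy Allocation}
Set $\alpha^*(T)=1$ and
\begin{align}
\alpha^*(t)&=\frac{g(t)^{\frac1{m-1}}}{g(t)^{\frac1{m-1}}+Q(t)^{\frac m{m-1}}},&& t<T,\label{eq:alpha}\\
V_t(x,g)&=\sqrt[m]{\frac x\lambda}\,\Big(g^{\frac1{m-1}}+Q(t)^{\frac m{m-1}}\Big)^{\frac{m-1}m},&& t\le T.\label{eq:V}
\end{align}

\begin{lemma}\label{lem:IT}
On the event $t\ge T_0$, every policy satisfies
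\begin{align}
r(t)+\Phi(t+1)\le V_t(E(t),g(t))\qquad\text{and}\qquad \Ex_t\delta(t)\le0.
\end{align}
Both are equalities if the policy uses $\alpha^*(t)$.
\end{lemma}
\begin{proof}
The first inequality is \eqref{eq:holder} with $a=(g(t),Q(t)^m)$ and $b=(p(t),E(t+1))/\lambda$. The choice $\alpha^*(t)$ meets the equality condition unless $a=(0,0)$, in which case both sides vanish. Averaging over $g(t)$ gives the second inequality and its equality case, because $\sum_iq_iV_t(E(t),g_i)=\Phi(t)$ by \eqref{eq:Q}.
\end{proof}

\begin{theorem}\label{thm:allocation}
Suppose that $s$ is an IT slot, and that $E(s)$ and $g(s)$ are given. The maximum expected value of $R(s)$ is $V_s(E(s),g(s))$. It is attained by using $\alpha^*(t)$ for $t=s,\ldots,T$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:online}.
\end{proof}

\subsection{Optimal Stopping Time for the EH Process}
By \eqref{eq:credit}, an EH slot $t<T$ that begins with energy $x$ has expected credit
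\begin{align}
D_t(x)=Q(t)\sum_iq_i\sqrt[m]{\frac{x+e_i}\lambda}-Q(t-1)\sqrt[m]{\frac x\lambda}.\label{eq:D}
\end{align}
Set $\gamma(T)=0$. For $1\le t<T$, define the threshold $\gamma(t)$ by
\begin{align}
H(\gamma(t))=\frac{Q(t-1)}{Q(t)},\qquad\text{where}\quad H(x)=\sum_iq_i\sqrt[m]{1+\frac{e_i}x}.\label{eq:gamma}
\end{align}

\begin{lemma}\label{lem:EH}
For $1\le t<T$, equation \eqref{eq:gamma} has a unique positive solution $\gamma(t)$, which decreases with $t$. For $x\ge0$, we have $D_t(x)>0$ if and only if $x<\gamma(t)$.
\end{lemma}
\begin{proof}
Dividing \eqref{eq:Q} by $Q(t)$ gives
\begin{align}
\frac{Q(t-1)}{Q(t)}=\sum_iq_i\bigg(1+\Big(\frac{g_i}{Q(t)^m}\Big)^{\frac1{m-1}}\bigg)^{\frac{m-1}m}>1.\label{eq:ratio}
\end{align}
Thus $Q(t)$ decreases with $t$, and so the sum in \eqref{eq:ratio} increases with $t$. On $(0,\infty)$, the function $H$ falls continuously and strictly from $\infty$ to $1$, which proves the first claim. For the second, note that $D_t(0)>0$ and that $D_t(x)=Q(t)\sqrt[m]{x/\lambda}\,\big[H(x)-H(\gamma(t))\big]$ for $x>0$.
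\end{proof}

For a start at slot $s$, let
\begin{align}
S(t)=E(s)+\eta P\sum_{k=s}^{t-1}g(k)
\end{align}
be the energy that uninterrupted harvesting would provide at slot $t$. This sequence is nondecreasing and does not depend on the policy. We write $y^+=\max(y,0)$.

\begin{theorem}\label{thm:threshold}
Suppose that the IT period has not begun before slot $s$, and that $E(s)$ is given. An optimal policy for \eqref{eq:problem} is to stop harvesting at
\begin{align}
T_0^*=\min\{t\ge s: E(t)\ge\gamma(t)\}
\end{align}
and to use $\alpha^*(t)$ from that slot on. Its expected throughput is
\begin{align}
J_s(E(s))=Q(s-1)\sqrt[m]{\frac{E(s)}\lambda}+\Ex\sum_{t=s}^{T-1}D_t(S(t))^+.\label{eq:J}
\end{align}
Stopping at slot $s$ is optimal if and only if $E(s)\ge\gamma(s)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:online}.
\end{proof}

For $s=1$, this policy is Algorithm 1 of \cite{AE}. It observes only the battery during the EH period, and only the battery and the current gain during the IT period.

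\begin{remark}
For $m=2$, the sum in \eqref{eq:ratio} equals $H(\eta PQ(t)^2)$. Hence the thresholds have the closed form $\gamma(t)=\eta PQ(t)^2$.
\end{remark}

\begin{remark}
Suppose that the battery has capacity $B>0$, with $E(s)\le B$. Replace $x+e_i$ by $\min(x+e_i,B)$ in \eqref{eq:D}, replace $S(t)$ by $\min(S(t),B)$, and let $H(x)=\sum_iq_i\sqrt[m]{\min(1+e_i/x,\,B/x)}$. This function falls continuously and strictly from $\infty$ to $1$ on $(0,B]$, and the new $S(t)$ is still nondecreasing. Therefore Lemma \ref{lem:EH} (on $[0,B]$) and Theorem \ref{thm:threshold} hold with the same proofs.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We gave a short proof that the threshold and fractional policy of \cite{AE} maximizes the expected finite horizon throughput. Once stored energy is valued by the potential $\Phi$, transmitting can at best break even on average, and harvesting is profitable exactly until the first threshold crossing. Adding over the slots establishes both parts of the policy and gives its throughput.

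\appendices
\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}
Since $\sum_{t\ge T_0}p(t)\le E(T_0)$, the upper bound follows from \eqref{eq:holder} with $a_t=g(t)$ and $b_t=p(t)/\lambda$. If $G(T_0)=0$, every allocation attains it. Otherwise it is attained by $p(t)=c\,g(t)^{1/(m-1)}$ with $c=E(T_0)/G(T_0)^{1/(m-1)}$. This allocation leaves $E(t)=c\,G(t)^{1/(m-1)}$ at slot $t$, so it coincides with \eqref{eq:offline}.\qed

\section{Proof of Theorems \ref{thm:allocation} and \ref{thm:threshold}}\label{app:online}
Since $\Phi(T+1)=0$, the credits telescope. For every policy and every realization of the gains,
\begin{align}
R(s)=\Phi(s)+\sum_{t=s}^T\delta(t).\label{eq:telescope}
\end{align}

For Theorem \ref{thm:allocation}, write \eqref{eq:telescope} as $R(s)=r(s)+\Phi(s+1)+\sum_{t>s}\delta(t)$. By Lemma \ref{lem:IT}, its expectation given $E(s)$ and $g(s)$ is at most $V_s(E(s),g(s))$, with equality under $\alpha^*$.

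For Theorem \ref{thm:threshold}, take any policy. On the event $t<T_0$ we have $E(t)=S(t)$, and hence $\Ex_t\delta(t)=D_t(S(t))$. On the event $t\ge T_0$, Lemma \ref{lem:IT} gives $\Ex_t\delta(t)\le0$. Taking expectations in \eqref{eq:telescope} therefore yields
\begin{align}
\Ex R(s)\ \le\ \Phi(s)+\Ex\sum_{t=s}^{T_0-1}D_t(S(t))\ \le\ \Phi(s)+\Ex\sum_{t=s}^{T-1}D_t(S(t))^+.\label{eq:chain}
\end{align}
The right side is \eqref{eq:J} and does not depend on the policy. The first inequality is an equality under $\alpha^*$, by Lemma \ref{lem:IT}. The second is an equality for $T_0=T_0^*$. Indeed, $S(t)$ is nondecreasing and $\gamma(t)$ is decreasing, so Lemma \ref{lem:EH} gives, for $s\le t<T$,
\begin{align}
D_t(S(t))>0\iff S(t)<\gamma(t)\iff t<T_0^*.
\end{align}
Hence the policy $(T_0^*,\alpha^*)$ is optimal and has the value \eqref{eq:J}.

If $E(s)\ge\gamma(s)$, this policy stops at $s$. If $E(s)<\gamma(s)$, its value is at least $\Phi(s)+D_s(E(s))>\Phi(s)$, whereas by \eqref{eq:chain} a policy with $T_0=s$ obtains at most $\Phi(s)$.\qed

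\end{document}
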